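# Globally convergent variational inference via noisy Gaussian particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert, Chewi, Bach, Bonnabel and Rigollet proposed to fit a mixture of Gaussians to a posterior $\pi$ with a system of interacting Gaussian particles. Their objective is non-convex even when $\pi$ is log-concave, and it has suboptimal stationary points however many particles are used. We prove that arbitrarily weak mean-zero noise on the means, shaped by the covariances, makes the method globally convergent. For every smooth target satisfying a log-Sobolev inequality and from every initialization, a large enough system reaches Kullback–Leibler error $\varepsilon$ in time $\widetilde O(1/\varepsilon)$, with polynomial dependence on the dimension and the inverse noise level. A stochastic gradient version needs polynomially many iterations. We also show that a Kalman-type choice of noise makes both the time and the number of particles independent of the ambient dimension when $\pi$ is non-Gaussian in few directions, which need not be known.

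## 1. Introduction

This paper asks whether a gradient method can be trusted to fit a mixture of Gaussians to a posterior distribution.

**Variational inference.** Given $\pi\propto\exp(-V)$ on $\mathbb R^d$, variational inference (VI) minimizes $\mathrm{KL}(p\,\|\,\pi)$ over a tractable family of distributions $p$. For a single Gaussian and convex $V$, this problem is geodesically convex in the Bures–Wasserstein geometry (Lambert et al., 2022), and several algorithms provably solve it (Diao et al., 2023; Domke et al., 2023). A single Gaussian, however, leaves an error that no amount of optimization removes. Mixtures can remove it, provided that they can be optimized.

**Gaussian particles.** Let $p=\frac1N\sum_{i=1}^Np_i$ with $p_i=\mathcal N(m_i,\Sigma_i)$. Write $\mathbb E_i$ for expectation under $p_i$, and set
$$g=\ln\frac p\pi,\qquad a_i=\mathbb E_i\nabla g,\qquad H_i=\mathbb E_i\nabla^2g.$$
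Lambert et al. (2022, Section 5) derived the gradient flow of the KL divergence over such mixtures:
$$\dot m_i=-a_i,\qquad \dot\Sigma_i=-H_i\Sigma_i-\Sigma_iH_i.\tag{1}$$
For $N=1$, these are the filtering equations of Särkkä (2007). For $N>1$, Lambert et al. found that (1) performs well numerically, showed that convexity is lost, and gave no convergence guarantee.

In fact, (1) cannot converge from every starting point. If $\hat\pi$ is the best Gaussian approximation of $\pi$, then $N$ copies of $\hat\pi$ form a stationary point for every $N$.

**Our contributions: global convergence from weak noise.** Let $\alpha$ be the log-Sobolev constant of $\pi$.

1. We keep the drift of (1) and add to each mean a Brownian noise with covariance $2\tau\Sigma_i$, for an arbitrarily small $\tau>0$. From any initialization, a large enough system then reaches error $\varepsilon$ in time $\widetilde O(Q/(\tau^2\alpha^3\varepsilon))$, where $Q\ge d$ measures the initial error (Theorem 4). The target may be multimodal and the initial components may be wide or identical. No penalty or annealing schedule is used.
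2. With a small floor on the covariances, the same holds for an algorithm that uses one gradient and one Hessian of $V$ per particle and step. The number of steps is polynomial in all parameters, and the number of particles is polynomial in $1/\varepsilon$ for fixed $d$ (Theorem 6).
3. In general $N$ must be exponential in $d$. We give a second perturbation of (1) for which the time and the number of particles depend on an intrinsic dimension of the target instead of $d$ (Theorem 7).

The proofs use the heat equation in place of convexity. Up to a term that is small for large $N$, the Hessian of the objective in the mean of a particle is twice its gradient in the covariance. A diffusing mean stays confined only if it meets positive curvature on average, and this same curvature contracts the covariance. The particles therefore shrink until they resolve $\nabla V$. An exact formula for the evolution of $\ln\det\Sigma_i$ then bounds the relative Fisher information of the mixture.

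**Related work.** Huix et al. (2024) freeze the covariances in (1) and prove a descent lemma and an approximation bound. Petit-Talamon et al. (2025) develop algorithms for isotropic components. The failure of the single-Gaussian convergence argument for mixtures is noted again in arXiv:2612.34472.

The closest method to ours is that of Lim and Johansen (2024), who optimize an entropy-regularized mixing distribution with noisy particles. Their rate assumes a log-Sobolev inequality for the regularized objective, whereas we assume one only for $\pi$. The general theory of mean-field Langevin dynamics (Chizat, 2022; Nitanda et al., 2022) gives rates that deteriorate exponentially as the noise vanishes.

Global convergence results are available for other mixture losses, such as the likelihood (Xu et al., 2024; Yan et al., 2024; Wang et al., 2026) and score matching with mixture targets (Tyurin, 2026). Deterministic particle methods for diffusions (Carrillo et al., 2019; Agazzi et al., 2026) use a prescribed bandwidth. To our knowledge, no earlier result covers mixture VI with learned covariances, arbitrary initialization and a general class of targets.

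Several ingredients have precedents. Exchanging the covariance of a Gaussian for diffusion of its mean is used in filtering by Crisan and Li (2015). It is also the Gaussian case of stochastic localization (Eldan, 2013), which Eldan (2020) used to build mixture decompositions of low entropy. Implicit regularization by gradient noise is studied by Blanc et al. (2020). The mutual information identity (3) for mixture VI is due to Jaakkola and Jordan (1998). The assumption of Section 5 is in the spirit of likelihood-informed dimension reduction (Cui et al., 2014).

## 2. Background

The following assumption is in force throughout. Its Hessian bound can be arranged by rescaling whenever $\nabla^2V$ is bounded.

**Assumption A.** $V$ is $C^2$ with $-I\preceq\nabla^2V\preceq I$, and for some $\alpha\in(0,1]$ and all $p$,
$$2\alpha\,\mathrm{KL}(p\,\|\,\pi)\le \mathbb E_p\Bigl|\nabla\ln\frac p\pi\Bigr|^2 .$$

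This log-Sobolev inequality implies $\operatorname{Cov}_\pi\preceq I/\alpha$ and $W_2^2(p,\pi)\le2\,\mathrm{KL}(p\,\|\,\pi)/\alpha$ (Otto and Villani, 2000; Bakry et al., 2014). Our dynamics commute with translations, so we assume in the analysis that $\pi$ has mean zero.

We write $\operatorname{avg}$ for $\frac1N\sum_i$, and associate with a mixture the quantities
$$F=\mathrm{KL}(p\,\|\,\pi),\qquad G=\operatorname{avg}\mathrm{KL}(p_i\,\|\,\pi),\qquad \mathrm{FI}=\mathbb E_p|\nabla g|^2,\qquad M=\mathbb E_p|x|^2 .$$
Coupling $p$ optimally with $\pi$ gives, for every $\Gamma\succeq0$,
$$\mathbb E_p[x^{\mathsf T}\Gamma x]\le\frac{2\operatorname{tr}\Gamma+4\|\Gamma\|_{\rm op}F}{\alpha},\qquad\text{and so}\qquad M\le\frac{2d+4F}\alpha.\tag{2}$$
Since $p_i\le Np$, we also have
$$G-F=\operatorname{avg}\mathrm{KL}(p_i\,\|\,p)\in[0,\ln N].\tag{3}$$

Let $w_i=p_i/(Np)\in[0,1]$ be the share of the density that belongs to particle $i$. The average share $\omega=\operatorname{avg}\mathbb E_iw_i$ measures how strongly a particle interacts with itself. The next two lemmas are proved in Appendix A.

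**Lemma 1.** *The function $F$ is smooth in $(m_i,\Sigma_i)_{i\le N}$. With $K_i=\mathbb E_i[w_i\,\nabla\ln p_i\otimes\nabla\ln p_i]$,*
$$N\nabla_{m_i}F=a_i,\qquad 2N\nabla_{\Sigma_i}F=H_i,\qquad N\nabla^2_{m_i}F=H_i+K_i.$$
*Moreover,*
$$\operatorname{avg}\operatorname{tr}H_i=\mathbb E_p\langle\nabla g,\nabla V\rangle-\mathrm{FI}\le d.\tag{4}$$

**Lemma 2.** *For every mixture,*
$$\omega\le\frac{G-F+1}{\ln(1+N)},\qquad G-F\le\frac12\bigl(M-\operatorname{avg}\ln\det\Sigma_i\bigr).$$
*If $\Sigma_i\succeq\sigma^2I\succ0$ for all $i$, then also $\omega\le\bigl(1+\frac{eM}{d\sigma^2}\bigr)N^{-2/(d+2)}$.*

These bounds hold for every configuration, so we will not need propagation of chaos.

## 3. Variational inference with noisy Gaussian particles

### 3.1. The dynamics

Fix a noise level $\tau\in(0,1]$ and an optional floor $\sigma\in[0,1]$. Write $\Sigma_i=S_i+\sigma^2I$ with $S_i\succ0$. Given independent Brownian motions $B_i$ on $\mathbb R^d$, consider
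$$\boxed{\begin{aligned}\mathrm dm_i&=-a_i\,\mathrm dt+\sqrt{2\tau}\,S_i^{1/2}\,\mathrm dB_i,\\ \dot S_i&=-H_iS_i-S_iH_i.\end{aligned}}\tag{5}$$
For $\sigma=0$, the drift is exactly (1). We denote the generator by $\mathcal L$, the mixture at time $t$ by $p(t)$, and expectation over the noise by $\mathbf E$. Initial conditions are deterministic.

### 3.2. A Lyapunov identity

Define
$$s=\operatorname{avg}\operatorname{tr}S_i,\qquad q=\operatorname{avg}|m_i|^2,\qquad \ell=\operatorname{avg}\ln\det S_i,\qquad \mathcal E=F+\frac\tau2\,s.$$
The dissipation and the self-interaction are
$$D=\operatorname{avg}\bigl(|a_i|^2+\operatorname{tr}(H_iS_iH_i)\bigr),\qquad\kappa=\operatorname{avg}\operatorname{tr}(S_iK_i).$$

**Lemma 3.** *We have $0\le\kappa\le\min\{d,\,2d\sqrt\omega\}$ and*
$$\mathcal L\mathcal E=-D+\tau\kappa,\tag{6}$$
$$\mathcal Lq=-2\operatorname{avg}\langle a_i,m_i\rangle+2\tau s,\tag{7}$$
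$$\mathcal L\ell=2\,\mathrm{FI}-2\,\mathbb E_p\langle\nabla g,\nabla V\rangle\ge-2d.\tag{8}$$

*Proof.* By Lemma 1,
$$\mathcal LF=-D+\tau\operatorname{avg}\operatorname{tr}(S_iH_i)+\tau\kappa.$$
Since $\mathcal Ls=-2\operatorname{avg}\operatorname{tr}(S_iH_i)$, this proves (6). Identity (7) is Itô's formula, and (8) follows from $\mathcal L\ell=-2\operatorname{avg}\operatorname{tr}H_i$ and (4).

Let $z=\Sigma_i^{-1/2}(x-m_i)$. As $S_i\preceq\Sigma_i$, we have $\operatorname{tr}(S_iK_i)\le\mathbb E_i[w_i|z|^2]\le d$. Cauchy–Schwarz and $w_i^2\le w_i$ give $\kappa\le\sqrt{d(d+2)\,\omega}$. ∎

Noise of level $\tau$ usually injects energy at a rate of order $\tau$ for all time. Identity (6) shows that here the injected energy is a total derivative, apart from $\tau\kappa$. For large $N$, the time integral of $D$ therefore stays bounded. By (7), the covariances must then become small, and (8) turns this into a bound on $\mathrm{FI}$.

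### 3.3. Continuous-time convergence

The initialization enters only through
$$Q=F(0)+\operatorname{avg}\bigl(\operatorname{tr}S_i(0)-\ln\det S_i(0)\bigr)\ge d.$$
Let $\delta_N=\min\{1/\ln(1+N),\ \sigma^{-2}N^{-2/(d+2)}\}$, where the second entry is omitted if $\sigma=0$.

**Theorem 4.** *For every $N\ge1$ and every initial condition, (5) has a unique global solution. For all $t>0$,*
$$\mathbf E\,\mathrm{KL}(p(t)\,\|\,\pi)\le\frac{16Q+13d\ln(1+t)}{\tau^2\alpha^3t}+\frac{2d\sigma^2}\alpha+17\tau d\sqrt{\frac{Q\,(1+t)^3\,\delta_N}{\alpha}}.$$

The proof is in Appendix B. Accuracy $\varepsilon$ is thus reached at a time $t=\widetilde O(Q/(\tau^2\alpha^3\varepsilon))$ in either of two regimes:

- With $\sigma=0$, it suffices that $\ln N\ge\operatorname{poly}(Q,1/\alpha,1/\tau,1/\varepsilon)$.
- With $\sigma^2=\alpha\varepsilon/(6d)$, it suffices that $N\ge\operatorname{poly}(Q,1/\alpha,1/\tau,1/\varepsilon)^d$.

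If the noise is switched off at that time, then $\dot F=-D\le0$ and the accuracy is kept forever.

Since identical particles are allowed, we can also let the mixture grow. This removes the last term and gives convergence to $\pi$ itself.

**Corollary 5.** *Let $\sigma=0$ and start from any single Gaussian. At each integer time $j\ge1$, replace each particle by the same number of copies, driven by independent Brownian motions, so that there are $2^{j^6}$ particles. Then, for every $\tau\in(0,1]$,*
$$\mathbf E\,\mathrm{KL}(p(t)\,\|\,\pi)=O\Bigl(\frac{\ln t}{t}\Bigr)\qquad\text{as }t\to\infty.$$

## 4. Time discretization of the noisy particle system

We now take $\sigma>0$ and write $S_i=R_iR_i^{\mathsf T}$. As in the Bures–Wasserstein SGD of Lambert et al. (2022), each Gaussian expectation is replaced by one sample. The derivatives of $g=\ln p+V+\text{const}$ do not involve the normalizing constant of $\pi$.

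> **Algorithm 1: Noisy Gaussian particle SGD.**
> **Data:** step size $h$; parameters $\tau,\sigma\in(0,1]$; means $m_i$ and invertible matrices $R_i$.
> **Repeat** $n$ times, for all $i$ in parallel, with $g$ computed from the current mixture:
> 1. draw $X_i\sim\mathcal N(m_i,R_iR_i^{\mathsf T}+\sigma^2I)$ and $\xi_i\sim\mathcal N(0,I)$, all independently;
> 2. set $m_i\gets m_i-h\nabla g(X_i)+\sqrt{2\tau h}\,R_i\xi_i$;
> 3. set $R_i\gets\exp(-h\nabla^2g(X_i))\,R_i$.

**Theorem 6.** *Set $T=nh$, $L=(d+\ln N)/\sigma^2$ and $\eta=\sqrt{hL^3}+\sigma^{-1}N^{-1/(d+2)}$. If $T\ge2$ and $\eta\le\alpha/T$, then the output $p^{(n)}$ of Algorithm 1 satisfies*
$$\mathbf E\,\mathrm{KL}(p^{(n)}\,\|\,\pi)\le\frac{16Q+13d\ln(1+T)}{\tau^2\alpha^3T}+\frac{2d\sigma^2}\alpha+\frac{CQT\eta}\alpha,$$
*where $C$ is a universal constant. In particular, the error is at most $\varepsilon\in(0,1)$ if, with suitable universal constants,*
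$$\sigma^2\asymp\frac{\alpha\varepsilon}d,\qquad T=\widetilde\Theta\Bigl(\frac Q{\tau^2\alpha^3\varepsilon}\Bigr),\qquad N^{1/(d+2)}\asymp\frac{QT}{\alpha\varepsilon\sigma},\qquad h\asymp\frac{\alpha^2\varepsilon^2}{Q^2T^2L^3}.$$
*The number of iterations is then polynomial in $Q$, $1/\alpha$, $1/\tau$ and $1/\varepsilon$.*

The proof is in Appendix C.

## 5. Variational inference with a dimension-free number of particles

### 5.1. The cost of narrow components

Identity (3) gives $F\ge G-\ln N$, which limits what any algorithm can achieve.

First, let $\pi=\pi_1^{\otimes r}\otimes\mathcal N(0,I_{d-r})$, where $\pi_1$ is a fixed non-Gaussian law on $\mathbb R$ satisfying Assumption A. The KL divergence to a product is at least the sum of the marginal divergences. Hence $F\ge c_1r-\ln N$ for some $c_1=c_1(\pi_1)>0$, and $N$ must be exponential in the number of non-Gaussian directions.

Second, if $\pi=\mathcal N(0,I)$ and every $\Sigma_i\preceq I/2$, then $F\ge d/11-\ln N$. A method that uses narrow components therefore needs exponentially many of them even for a Gaussian target.

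The system (5) shrinks the particles in all directions. To benefit from learned covariances, we should shrink them only where $V$ is not quadratic. We measure the number of such directions as follows.

**Assumption B.** There are a symmetric matrix $A$, a matrix $0\preceq\Gamma\preceq2I$ and a number $k\ge1$ such that $\operatorname{tr}\Gamma\le k$ and $(\nabla^2V(x)-A)^2\preceq\Gamma^2$ for all $x$.

This always holds with $k=d$. It holds with $k=2r$ if $V$ is a quadratic plus a function of $r$ linear features. For a Gaussian prior and a negative log-likelihood $U$ with $0\preceq\nabla^2U\preceq P\preceq I$, it holds with $\Gamma=P^{1/2}$, which need not have low rank.

### 5.2. Kalman corrections and convergence

Let $J_i=\mathbb E_i[(\nabla^2V-\mathbb E_i\nabla^2V)^2]$ be the matrix variance of the Hessian under particle $i$. For $\tau\in(0,1]$, and with no floor, consider
$$\boxed{\begin{aligned}\mathrm dm_i&=-a_i\,\mathrm dt+\sqrt{2\tau}\,\Sigma_iJ_i^{1/2}\,\mathrm dB_i,\\ \dot\Sigma_i&=-H_i\Sigma_i-\Sigma_iH_i-2\tau\,\Sigma_iJ_i\Sigma_i.\end{aligned}}\tag{9}$$
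The added terms are the Kalman–Bucy update of $p_i$ for a fictitious noisy observation of $\sqrt{2\tau}J_i^{1/2}x$. On their own they leave the expected mixture unchanged, and they vanish for Gaussian targets. The system does not use $A$, $\Gamma$ or $k$.

**Theorem 7.** *Suppose that Assumptions A and B hold. Then (9) has a unique global solution from every initial condition. Let $\varepsilon\in(0,1]$ and*
$$T=\frac{\bigl(640\,k\,(k+G(0))\bigr)^2}{\tau^2\alpha^5\varepsilon^4}.$$
*If $\ln N\ge T^3$, then $\mathbf E\,\mathrm{KL}(p(T)\,\|\,\pi)\le\varepsilon$.*

*If $\nabla^2V\succeq\alpha I$ and all particles start at the best Gaussian approximation $\hat\pi$, then $G(0)\le k/\alpha^2$. In that case the time and the required number of particles are bounded independently of $d$.*

The proof is in Appendix D. The initialization in the last statement is precisely the one from which (1) never moves.

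## 6. Conclusion

Weak noise of the right shape makes Gaussian particles globally convergent, under the assumptions commonly used to analyze the Langevin diffusion. With Kalman corrections, the number of particles is governed by the non-Gaussian part of the target.

Our results do not decide whether the noiseless flow (1) converges from a random initialization with wide components. The exponents in Theorems 6 and 7 are large, and we have not tried to optimize them. In particular, there is a gap between the upper bound $\ln N=\operatorname{poly}(k)$ and the lower bound $\ln N\gtrsim k$. It would also be useful to discretize (9) and to allow changing weights.

## Appendix A. Proofs of the background results

**Proof of Lemma 1.** Every derivative of $\ln p$, in $x$ or in the parameters, is a polynomial in the $w_j$ and the derivatives of the $\ln p_j$. It therefore grows at most polynomially in $x$, locally uniformly in the parameters. The same is true of $\ln p$, and of $V$ and its first two derivatives. This justifies the differentiations and integrations by parts below.

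For parameter derivatives $\partial$ and $\partial'$,
$$\partial F=\int g\,\partial p,\qquad\partial\partial'F=\int g\,\partial\partial'p+\int\frac{\partial p\,\partial'p}p.$$
Insert $\nabla_{m_i}p_i=-\nabla p_i$ and $\nabla_{m_i}^2p_i=2\nabla_{\Sigma_i}p_i=\nabla^2p_i$, and integrate by parts. This gives the three derivative formulas.

Next, $\operatorname{avg}\operatorname{tr}H_i=\mathbb E_p\Delta g=-\mathbb E_p\langle\nabla g,\nabla\ln p\rangle$. Since $\nabla\ln p=\nabla g-\nabla V$, this is the equality in (4). The inequality holds because $\mathbb E_p\Delta g=\mathbb E_p\Delta V-\mathbb E_p|\nabla\ln p|^2$. ∎

**Proof of Lemma 2.** By concavity of the logarithm,
$$w_i\ln(1+N)\le\ln(1+Nw_i)=\ln\frac{p_i}p+\ln\Bigl(1+\frac p{p_i}\Bigr).$$
By Jensen's inequality, the last term has $\mathbb E_i$-expectation at most $\ln2$. Averaging over $i$ and using (3) gives the first bound.

Applying (3) with $\mathcal N(0,I)$ in place of $\pi$ gives
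$$\operatorname{avg}\mathrm{KL}(p_i\,\|\,p)\le\operatorname{avg}\mathrm{KL}(p_i\,\|\,\mathcal N(0,I))=\tfrac12\bigl(M-d-\operatorname{avg}\ln\det\Sigma_i\bigr),$$
which proves the second bound.

For the third, let $b$ be the maximum of the density of $\mathcal N(0,\sigma^2I)$, so that $p_i\le b$. For any $r>0$,
$$\omega=\int p\sum_iw_i^2\le\int p\,\max_iw_i\le\int\min\{p,b/N\}\le\frac bN\operatorname{vol}\{|x|\le r\}+\frac M{r^2}.$$
Bounding the indicator of the ball by $\exp(\frac d2(1-|x|^2/r^2))$ gives $b\operatorname{vol}\{|x|\le r\}\le(er^2/(d\sigma^2))^{d/2}$. Now take $r^2=d\sigma^2N^{2/(d+2)}/e$. ∎

**Two facts on diffusions.** Consider a diffusion with locally Lipschitz coefficients on an open set. We use two standard consequences of Itô's formula, localization and Fatou's lemma.

1. If a smooth $W\ge0$ has compact sublevel sets and $\mathcal LW\le C(1+W)$, then the solution is global and $\mathbf EW$ is locally bounded in time.
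2. If the solution is global, $W\ge0$ is smooth, and $(\partial_t+\mathcal L)W\le P_+-P_-$ with $P_\pm\ge0$, then for $v\le t$,
$$\mathbf EW(t)+\int_v^t\mathbf EP_-\le\mathbf EW(v)+\int_v^t\mathbf EP_+.\tag{10}$$

## Appendix B. Proofs of Theorem 4 and Corollary 5

**Step 1: existence and a priori bounds.** The coefficients of (5) are smooth on the set where all $S_i\succ0$. By (2), the function $2\mathcal E/\tau-\ell=2F/\tau+s-\ell\ge0$ has compact sublevel sets there. By Lemma 3, its image under $\mathcal L$ is at most $4d$. The solution is therefore global.

The definition of $Q$ gives $\mathcal E(0)\le Q$ and $-\ell(0)\le Q$. For $v\le t$, (6) gives $\mathbf E\mathcal E(v)\le Q+dv\le Q(1+t)$. Since $\ell$ has no martingale part, (8) gives $-\ell(v)\le2Q(1+t)$. By (2), $\mathbf EM(v)\le6Q(1+t)/\alpha$. Lemma 2, together with $\det\Sigma_i\ge\det S_i$, now yields
$$\mathbf E\,\omega(v)\le\frac{18\,Q\,(1+t)\,\delta_N}\alpha\qquad(v\le t).\tag{11}$$

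**Step 2: a bound on the Fisher information.** Integration by parts gives
$$\mathrm{FI}=\mathbb E_p|\nabla\ln p|^2-2\,\mathbb E_p\Delta V+\mathbb E_p|\nabla V|^2,$$
so $\mathbb E_p|\nabla V|^2\le\mathrm{FI}+2d$, as observed by Chewi et al. (2021). Also, $\mathbb E_i|\nabla V-\mathbb E_i\nabla V|^2\le\operatorname{tr}\Sigma_i$ because $\nabla V$ is $1$-Lipschitz. Hence
$$\begin{aligned}\mathbb E_p\langle\nabla g,\nabla V\rangle&=\operatorname{avg}\langle a_i,\mathbb E_i\nabla V\rangle+\operatorname{avg}\mathbb E_i\langle\nabla g,\nabla V-\mathbb E_i\nabla V\rangle\\&\le\sqrt{D\,(\mathrm{FI}+2d)}+\sqrt{\mathrm{FI}\,(s+d\sigma^2)}\\&\le\tfrac12\mathrm{FI}+\sqrt{2dD}+D+s+d\sigma^2.\end{aligned}$$
By (8) and the log-Sobolev inequality,
$$2\alpha F\le\mathrm{FI}\le\mathcal L\ell+2\sqrt{2dD}+2D+2s+2d\sigma^2.\tag{12}$$

**Step 3: a bound on the covariances.** Set $c=(\tau\alpha)^{-2}\ge1$. By (7), (2) and Young's inequality,
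$$3s\le\frac3{2\tau}\mathcal Lq+\frac3\tau\sqrt{Dq}\le\frac3{2\tau}\mathcal Lq+\frac3\tau\sqrt{\frac{2dD}\alpha}+\alpha F+9cD.$$
Let $\Phi=\ell+3q/(2\tau)$. Adding the last display to (12) gives
$$\alpha\mathcal E\le\alpha F+s\le\mathcal L\Phi+\frac5\tau\sqrt{\frac{2dD}\alpha}+11cD+2d\sigma^2.$$
For every $\lambda>0$, the square root term is at most $\lambda D+13dc\alpha/\lambda$. Choose $\lambda=c+\alpha t$ and set $\Lambda_t=12c+\alpha t$. At every configuration and for every $t\ge0$, we obtain
$$\alpha\mathcal E-\Lambda_tD-\mathcal L\Phi\le\frac{13dc\alpha}{c+\alpha t}+2d\sigma^2.\tag{13}$$

**Step 4: the Lyapunov function.** Let $W_t=\Lambda_t\mathcal E-\Phi+3dc$. Since $\ell\le s$ and $q+s\le M$, (2) gives $\Phi\le3M/(2\tau)\le3dc+6cF$. Thus
$$W_t\ge(6c+\alpha t)\,\mathcal E\ge0,\qquad\text{and initially}\qquad W_0\le16cQ.\tag{14}$$
By (6), $(\partial_t+\mathcal L)W_t$ equals the left side of (13) plus $\tau\Lambda_t\kappa$. Then (10) gives
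$$(6c+\alpha t)\,\mathbf E\mathcal E(t)\le16cQ+13dc\ln(1+t)+2d\sigma^2t+\tau\int_0^t\Lambda_v\,\mathbf E\kappa(v)\,\mathrm dv.\tag{15}$$
Finally, use $F\le\mathcal E$, $\Lambda_v\le2(6c+\alpha t)$, $\mathbf E\kappa\le2d\sqrt{\mathbf E\omega}$ and (11). As $4\sqrt{18}<17$, Theorem 4 follows. ∎

**Proof of Corollary 5.** Copying all particles equally does not change $F$, $s$, $q$ or $\ell$. The estimates above can therefore be concatenated over unit time intervals. So (15) still holds, and (11) holds at each time with the current value of $N$. This gives $\mathbf E\kappa(v)=O((1+v)^{-5/2})$. Since $\Lambda_v=O(1+v)$, the integral in (15) is bounded uniformly in $t$. ∎

## Appendix C. Proof of Theorem 6

In this appendix, $\lesssim$ and $O(\cdot)$ hide universal constants. Write $\theta=(m_i,R_i)_{i\le N}$, with norm $\|\theta\|^2=\operatorname{avg}(|m_i|^2+\|R_i\|_{\rm HS}^2)$. In this geometry, $\nabla F=(a_i,H_iR_i)_i$ and $\|\nabla F\|^2=D$. For a function $\psi$ of $(m_i,S_i)_i$,
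$$\mathcal L\psi=-\langle\nabla\psi,\nabla F\rangle+\tau\sum_i\operatorname{tr}(S_i\nabla^2_{m_i}\psi).$$
Set $\bar M=(d+F)/\alpha$, so that $q+s\le M\lesssim\bar M$. The hypotheses imply $L\ge1$ and $hL^3\le1/4$.

**Lemma 8.** *At every configuration,*
$$\nabla^2g\succeq-2L\,I,\qquad\bigl(\mathbb E_i\|\nabla^2g\|_{\rm op}^4\bigr)^{1/4}\lesssim L,\qquad D\le\mathrm{FI}\lesssim L\bar M.$$
*Moreover, $\nabla F$ is $O(L)$-Lipschitz in $\theta$.*

*Proof.* Represent $X\sim p$ as $m_\iota+R_\iota Z'+\sigma Z$, where $\iota$ is a uniform index, $Z$ and $Z'$ are standard Gaussians, and all three are independent. Then
$$\nabla\ln p(x)=-\frac{\mathbb E[Z\mid X=x]}{\sigma},\qquad\nabla^2\ln p(x)=\frac{\operatorname{Cov}(Z\mid X=x)-I}{\sigma^2}.$$
This gives the lower bound on $\nabla^2g$.

Let $\chi(x)=\mathbb E[|Z|^2\mid X=x]$. By $p_i\le Np$ and Jensen's inequality, $\mathbb E_ie^{\chi/4}\le N2^{d/2}$. Hence $(\mathbb E_i\chi^4)^{1/4}\lesssim d+\ln N$, which gives the moment bound.

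Conditionally on $\iota=i$, we have $a_i=\mathbb E\nabla g(X)$ and $H_iR_i=\mathbb E[\nabla g(X)Z'^{\mathsf T}]$. Bessel's inequality gives $D\le\mathrm{FI}$. The bound on $\mathrm{FI}$ follows from $\mathbb E_p|\nabla\ln p|^2\le d/\sigma^2$ and
$$\mathbb E_p|\nabla V|^2\le2\,\mathbb E_\pi|\nabla V|^2+2W_2^2(p,\pi)\le2d+4F/\alpha.$$

Finally, take a direction $\dot\theta=(\dot m_i,\dot R_i)_i$ and let $\zeta=\dot m_\iota+\dot R_\iota Z'$. The derivative of $p$ in this direction is $\dot p=p\,\mathbb E[\langle\zeta,Z\rangle\mid X]/\sigma$. The second derivative of $F$ along the line is
$$\int\frac{\dot p^2}p+\mathbb E[\zeta^{\mathsf T}\nabla^2g(X)\,\zeta].$$
The first term lies in $[0,\|\dot\theta\|^2/\sigma^2]$. The second is $O(L\|\dot\theta\|^2)$, by Cauchy–Schwarz conditionally on $\iota$ and the Gaussian fourth moment bound. ∎

**Lemma 9.** *Let $\theta^+$ be the result of one iteration from $\theta$. Then $\kappa(\theta)\lesssim\eta\bar M$, and for $\psi\in\{F,q,s,\ell\}$,*
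$$|\mathbf E\psi(\theta^+)-\psi(\theta)-h\mathcal L\psi(\theta)|\lesssim h\eta\bar M.$$

*Proof.* For $\ell$ the error is zero, because $\ell(\theta^+)=\ell(\theta)-2h\operatorname{avg}\Delta g(X_i)$.

For the other functions, write $\theta^+=\theta+\nu+\delta$ with $\nu=(\sqrt{2\tau h}\,R_i\xi_i,0)_i$. The increments $\nu$ and $\delta$ are independent. For $y\ge-1$, we have $|e^{-y}-1|\le2|y|$ and $|e^{-y}-1+y|\le y^2$. With Lemma 8, these give
$$\mathbf E\|\nu\|^2\lesssim h\bar M,\qquad\mathbf E\|\delta\|^2\lesssim h^2L^2\bar M,\qquad\|\mathbf E\delta+h\nabla F(\theta)\|\lesssim h^2L^2\sqrt{\bar M}.$$
Each $\psi\in\{F,q,s\}$ has an $O(L)$-Lipschitz gradient and satisfies $\|\nabla\psi(\theta)\|\lesssim\sqrt{L\bar M}$. A Taylor expansion at $\theta+\nu$ therefore yields
$$\mathbf E\psi(\theta^+)-\mathbf E\psi(\theta+\nu)=-h\langle\nabla\psi(\theta),\nabla F(\theta)\rangle+O\bigl((h^{3/2}L^{3/2}+h^2L^3)\,\bar M\bigr),$$
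and this error is $O(h\eta\bar M)$.

Let $\theta_v=\theta+\sqrt{v/h}\,\nu$. Gaussian integration by parts gives
$$\mathbf E\psi(\theta+\nu)-\psi(\theta)=\tau\int_0^h\mathbf E\sum_i\operatorname{tr}\bigl(S_i\nabla^2_{m_i}\psi(\theta_v)\bigr)\,\mathrm dv.$$
For $q$ and $s$, the sum does not depend on $v$. For $F$, it equals $\langle(0,R_i)_i,\nabla F(\theta_v)\rangle+\kappa(\theta_v)$. The first summand differs from its value at $\theta$ by $O(\sqrt s\,L\|\nu\|)$, whose expectation is $O(\eta\bar M)$. For the second, $\mathbf EM(\theta_v)\le M+2\tau hs\lesssim\bar M$. Lemmas 2 and 3 then give
$$\mathbf E\kappa(\theta_v)\lesssim\sqrt{d\bar M}\,\sigma^{-1}N^{-1/(d+2)}\le\eta\bar M$$
for all $v\in[0,h]$, including $v=0$. ∎

**Proof of Theorem 6.** By Lemma 9 and (6),
$$\mathbf E\mathcal E(\theta^+)\le\mathcal E(\theta)+O(h\eta/\alpha)\,(d+\mathcal E(\theta)).$$
Since $\eta T\le\alpha$, iterating this shows that $\mathbf E\bar M\lesssim Q/\alpha$ at each of the first $n$ iterates.

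With $W_t$ as in Appendix B,
$$W_{t+h}(\theta^+)-W_t(\theta)=\Lambda_{t+h}\bigl(\mathcal E(\theta^+)-\mathcal E(\theta)\bigr)+\alpha h\,\mathcal E(\theta)-\bigl(\Phi(\theta^+)-\Phi(\theta)\bigr).$$
Apply Lemma 9, (6), and (13) at time $t+h$, and note that $1/\tau\le\Lambda_T$. The conditional expectation of this increment is at most
$$h\,\Bigl(\frac{13dc\alpha}{c+\alpha(t+h)}+2d\sigma^2+O(\Lambda_T\eta\bar M)\Bigr).$$
Sum over $t=0,h,\dots,T-h$, bound the first term by its integral, and use (14). Dividing by $6c+\alpha T\ge\Lambda_T/2$ proves the bound. The stated parameter choices make each of its three terms at most $\varepsilon/3$. ∎

## Appendix D. Proof of Theorem 7

Here $\sigma=0$ and $\mathcal L$ is the generator of (9). With $C_i=\Sigma_iJ_i\Sigma_i$, and $\mathcal L_0$ the generator of (1),
$$\mathcal L=\mathcal L_0+\tau\sum_i\operatorname{tr}\bigl(C_i\,(\nabla^2_{m_i}-2\nabla_{\Sigma_i})\bigr).$$
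Define
$$\rho_i=\operatorname{tr}(J_i\Sigma_i),\qquad\rho=(\operatorname{avg}\rho_i^2)^{1/2},\qquad u=\operatorname{avg}\operatorname{tr}(\Gamma\Sigma_i).$$
We have $J_i\preceq\mathbb E_i[(\nabla^2V-A)^2]\preceq\Gamma^2\preceq2\Gamma$. Together with (2), this gives
$$\operatorname{avg}\rho_i\le2u,\qquad u\le\frac{2k+8F}\alpha.\tag{16}$$

**Step 1: evolution of $F$.** By Lemma 1,
$$\mathcal LF=-D+\tau\tilde\kappa,\qquad\tilde\kappa=\operatorname{avg}\mathbb E_i\bigl[w_i\,(x-m_i)^{\mathsf T}J_i\,(x-m_i)\bigr].\tag{17}$$
Under $p_i$, the quadratic form has mean $\rho_i$ and second moment at most $3\rho_i^2$. Hence $\tilde\kappa\le\min\{2u,\sqrt{3\omega}\,\rho\}$.

**Step 2: evolution of $G$.** Let $A_i=\mathbb E_i\nabla^2V$, and let
$$r_i(x)=\nabla V(x)-\mathbb E_i\nabla V-A_i(x-m_i)$$
be the error made in linearizing $\nabla V$ on particle $i$. The Gaussian Poincaré inequality gives $\mathbb E_i|r_i|^2\le\rho_i$.

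Up to a constant, $\mathrm{KL}(p_i\,\|\,\pi)=\mathbb E_iV-\frac12\ln\det\Sigma_i$. Gaussian integration by parts and (4) give
$$\begin{aligned}\mathcal L_0G&=-\operatorname{avg}\bigl(\langle a_i,\mathbb E_i\nabla V\rangle+\operatorname{tr}(A_iH_i\Sigma_i)\bigr)+\operatorname{avg}\operatorname{tr}H_i\\&=-\operatorname{avg}\mathbb E_i\langle\nabla g,\nabla V-r_i\rangle+\mathbb E_p\langle\nabla g,\nabla V\rangle-\mathrm{FI}\\&=-\mathrm{FI}+\operatorname{avg}\mathbb E_i\langle\nabla g,r_i\rangle.\end{aligned}$$
The operator $\nabla^2_{m_i}-2\nabla_{\Sigma_i}$ annihilates $\mathbb E_iV$ and maps $-\frac12\ln\det\Sigma_i$ to $\Sigma_i^{-1}$. The Kalman terms therefore contribute $\tau\operatorname{avg}\rho_i$, and
$$\mathcal LG\le-\tfrac12\mathrm{FI}+\tfrac32\operatorname{avg}\rho_i\le-\alpha F+2\rho.\tag{18}$$

**Step 3: existence.** Each $J_i$ is a smooth positive semidefinite function of $(m_i,\Sigma_i)$. Its square root is therefore locally Lipschitz (Stroock and Varadhan, 1979, Theorem 5.2.3).

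A bound on $G$ bounds the second moment of each $p_i$, by (2). It thus bounds $|\mathbb E_iV|$, and so bounds $\ln\det\Sigma_i$ from below. Hence $G$ has compact sublevel sets. By (16), (18) and $F\le G$, we have $\mathcal LG\le3(2k+8G)/\alpha$. The solution is therefore global, and $\mathbf EG$ and $\mathbf E\tilde\kappa$ are locally bounded in time.

**Step 4: evolution of $u$.** Let $\Gamma_\lambda=\Gamma+\lambda I$ with $\lambda>0$. Apply Cauchy–Schwarz to $J_i^{1/2}\Gamma_\lambda^{-1/2}$ and $J_i^{1/2}\Sigma_i\Gamma_\lambda^{1/2}$ to get
$$\rho_i^2\le\operatorname{tr}(J_i\Gamma_\lambda^{-1})\operatorname{tr}(\Gamma_\lambda C_i)\le k\operatorname{tr}(\Gamma_\lambda C_i).$$
Letting $\lambda\to0$ gives $\rho_i^2\le k\operatorname{tr}(\Gamma C_i)$. Likewise, $|\operatorname{tr}(\Gamma H_i\Sigma_i)|^2\le2\operatorname{tr}(H_i\Sigma_iH_i)\operatorname{tr}(\Gamma\Sigma_i)$. Thus
$$\mathcal Lu=-2\operatorname{avg}\operatorname{tr}(\Gamma H_i\Sigma_i)-2\tau\operatorname{avg}\operatorname{tr}(\Gamma C_i)\le3\sqrt{Du}-\frac{2\tau}k\rho^2.\tag{19}$$
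The dimension $d$ appears in none of (16)–(19).

**Step 5: a continuity argument.** Set $Q'=k+G(0)$ and $e(t)=\tau\int_0^t\mathbf E\tilde\kappa$. The function $e$ is continuous and $e(0)=0$. Suppose that $t\le T$ and $e(t)\le\varepsilon/2$. We show that $e(t)\le\varepsilon/4$.

For $v\le t$, (10) and (17) give $\mathbf EF(v)+\int_0^v\mathbf ED\le F(0)+1\le Q'$. By (16), $\mathbf Eu(v)\le10Q'/\alpha$. Then (19), Cauchy–Schwarz and $T\ge1/\alpha$ give
$$\int_0^t\mathbf E\rho^2\le\frac k{2\tau}\Bigl(\frac{10Q'}\alpha+3Q'\sqrt{\frac{10T}\alpha}\Bigr)\le\frac{10kQ'}\tau\sqrt{\frac T\alpha}=\frac{\alpha^2\varepsilon^2T}{64}.$$
In particular, $\int_0^t\mathbf E\rho\le\alpha\varepsilon T/8$. Since $G(0)\le\alpha\varepsilon T/4$, (18) yields
$$\mathbf EG(v)+\alpha\int_0^v\mathbf EF\le\frac{\alpha\varepsilon T}2\qquad(v\le t).\tag{20}$$
By Lemma 2 and $\ln N\ge T^3$, it follows that $\mathbf E\omega(v)\le T^{-2}$. Consequently,
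$$e(t)\le\sqrt3\,\Bigl(\int_0^t\mathbf E\omega\Bigr)^{1/2}\Bigl(\int_0^t\mathbf E\rho^2\Bigr)^{1/2}\le\frac{\sqrt3\,\alpha\varepsilon}8\le\frac\varepsilon4.$$

By continuity, $e(T)\le\varepsilon/4$, so (20) holds up to time $T$. By (17), $\mathbf EF(T)\le\mathbf EF(v)+e(T)$ for every $v\le T$. Averaging over $v$ and using (20) gives $\mathbf EF(T)\le\varepsilon$.

**Step 6: initialization at $\hat\pi$.** Suppose that $\nabla^2V\succeq\alpha I$. The best Gaussian $\hat\pi=\mathcal N(\hat m,\hat\Sigma)$ satisfies $\mathbb E_{\hat\pi}\nabla V=0$ and $\mathbb E_{\hat\pi}\nabla^2V=\hat\Sigma^{-1}$ (Lambert et al., 2022, Section 3.3). Thus $\hat\Sigma\preceq I/\alpha$, and $\nabla\ln(\hat\pi/\pi)$ is the linearization error of Step 2. The log-Sobolev inequality gives
$$G(0)=\mathrm{KL}(\hat\pi\,\|\,\pi)\le\frac{\operatorname{tr}(\Gamma^2\hat\Sigma)}{2\alpha}\le\frac k{\alpha^2}.\qquad∎$$
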